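# Gaussian Process Regression with the Heat Kernel Can Diverge on Noncompact Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $n=V^{1+\beta}$ independent uniform inputs from a hyperbolic ball of volume $V$, where $\beta>0$, and observe the value $1$ at each. Run exact Gaussian process regression with zero prior mean, a fixed heat kernel and a fixed positive noise variance. We prove that, as $V\to\infty$, the largest error in the ball is $V^{(1-\beta)/2+o(1)}$, and that this order is attained near the centre. For $\beta<1$ the prediction therefore diverges, although the density of the data tends to infinity.

On every symmetric space of noncompact type, with balls of a suitable invariant norm, constant data cause divergence for small $\beta$. For every $\beta$, some smooth bounded target has error $V^{1/2+o(1)}$ along a subsequence, which is the largest possible order. In contrast, Matérn kernels with integer exponent, and the heat kernel on Euclidean space, amplify bounded data by at most $V^{o(1)}$ in the ball of half the radius.

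**Contents.** 1 Introduction. 2 Symmetric Spaces. 3 Gaussian Process Regression on Symmetric Spaces. 4 Application to the Space of Symmetric Positive Definite Matrices.

## 1 Introduction

Gaussian process regression is trusted most where data are plentiful. At a point surrounded by dense observations of a smooth function, one expects an accurate prediction that hardly depends on distant observations.

Azangulov [2] and Azangulov, Smolensky, Terenin and Borovitskiy [3] made this method available on noncompact symmetric spaces, such as hyperbolic spaces and spaces of positive definite matrices. They developed algorithms for heat and Matérn kernels. They also found one instability: the variance of their random features is unbounded [2, Remark 20]. That is a defect of an approximation.

Here we show that the exact posterior is unstable too. With the heat kernel, the boundary of the sampled region creates a small oscillation in the posterior mean. Negative curvature amplifies it exponentially as it travels inwards. This happens even when all observations are equal.

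**Notation.** Bold letters denote vectors and matrices. Positive constants $c,C$ may change from line to line. All limits are taken as a volume $V$ tends to infinity.

We write $a\lesssim b$ if, for every $\varepsilon>0$, eventually $a\le V^\varepsilon b$. For random quantities this must hold with probability tending to one. We write $a\approx b$ if $a\lesssim b\lesssim a$. A quantity is *negligible* if it is $O(V^{-p})$ for every $p$, and *polynomially bounded* if it is $O(V^p)$ for some $p$.

### 1.1 Gaussian Process Regression

Fix a prior $GP(0,k)$ and a noise variance $\sigma^2>0$. Given the values of a target $f$ at inputs $\boldsymbol x=(x_1,\dots,x_n)$, the posterior mean and variance are

$$
\begin{aligned}
m(x)&=k(x,\boldsymbol x)\big(k(\boldsymbol x,\boldsymbol x)+\sigma^2\mathbf I\big)^{-1}f(\boldsymbol x),\\
v(x)&=k(x,x)-k(x,\boldsymbol x)\big(k(\boldsymbol x,\boldsymbol x)+\sigma^2\mathbf I\big)^{-1}k(\boldsymbol x,x).
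\end{aligned}\tag{1}
$$

We feed exact values of $f$ into (1). Remark 7 treats noisy ones.

The inputs are independent and uniform in a domain $\Omega=\Omega_R$ of volume $V$, defined in Section 2.1. In rank one, which covers all hyperbolic spaces, it is the geodesic ball of radius $R$ about a point $o$. We consider sequences of pairs $(R,n)$ with

$$
R\to\infty,\qquad n\approx V^{1+\beta},\qquad \beta>0\text{ fixed}.\tag{2}
$$

The domain thus grows while the data become dense. Put

$$
\nu_n=\frac Vn\sum_{i=1}^n\delta_{x_i},\qquad \tau=\frac{\sigma^2V}{n}\approx V^{-\beta}.
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $K$ be the integral operator with kernel $k$. Then $m$ minimizes $\int(f-g)^2d\nu_n+\tau\|g\|_{\mathcal H}^2$ over $g\in\mathcal H$, and

$$
\tau m=K\big((f-m)\nu_n\big).\tag{3}
$$

### 1.2 Earlier Work on Stability

On fixed compact domains the theory is well developed. Posterior contraction rates are given in [16] for Euclidean domains and in [13] for manifolds. Interpolation by Sobolev-type kernels at quasi-uniform points of a compact manifold is uniformly bounded in the supremum norm [8].

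The Euclidean heat kernel is known to be delicate. It learns rough targets slowly [16], its equivalent kernel resembles a sharp frequency cutoff [14], and it can be overconfident [11]. Sharp cutoffs also focus at the centre of a ball, which is the Pinsky phenomenon [12]. These results do not give divergence of regression for a constant target.

Our starting point is the theorem of Clerc and Stein [6] that $L^p$ multipliers on a noncompact symmetric space, for $p\ne2$, extend holomorphically to a tube. For the heat kernel and small $\tau$, it implies that the idealized smoother $K(K+\tau)^{-1}$ is unbounded on $L^\infty$. It says nothing about finite samples, rates or any particular target.

### 1.3 Goals and Structure of the Work

**Question 1.** *By how much can regression amplify bounded data?*

**Question 2.** *Does it learn a constant function?*

**Question 3.** *Which kernels are safe?*

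For the heat kernel in the regime (2), the answer to the first question is $V^{1/2+o(1)}$, for every length scale and every $\beta$ (Theorem 10). For $\beta<1/2$, divergence along some sequence occurs for every integrable stationary kernel whose spectral density decays faster than exponentially (Theorem 8).

Our main results concern the second question, again for the heat kernel. In rank one the largest error is $V^{(1-\beta)/2+o(1)}$, so the threshold for uniform accuracy is $n=V^{2+o(1)}$ (Theorem 12). In any rank the error exceeds $V^{1/2-\varepsilon}$ once $\beta$ is small enough (Theorem 13).

For the third question, we show that Matérn kernels with integer exponent learn every bounded Lipschitz target uniformly on $\Omega_{R/2}$, for every $\beta$. The same proof shows that the Euclidean heat kernel learns constants there (Theorem 14).

The results have limits. The hyperparameters are fixed and the inputs are uniform on a domain with a sharp boundary. The large errors occupy a vanishing fraction of the volume. In higher rank we do not determine the exact exponent for the constant target.

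Section 2 collects background, Section 3 contains the proofs, and Section 4 specializes to positive definite matrices.

## 2 Symmetric Spaces

The standard facts in this section can be found in [7] and [9, Chapters I, II and IV].

### 2.1 Domains and Radial Functions

Let $X=G/H$ be a symmetric space of noncompact type and dimension $d$, with origin $o=eH$. Let $\mathfrak a^+\subset\mathfrak a$ be the positive Weyl chamber. Let $\rho$ be the half-sum of the positive roots $\alpha$, counted with multiplicities $m_\alpha$, and put $\varrho=|\rho|>0$.

Every $x\in X$ lies in the $H$-orbit of $\exp(x^+)o$ for a unique $x^+\in\overline{\mathfrak a^+}$. Define

$$
\|x\|=\rho(x^+)/\varrho,\qquad \Omega_R=\{x:\|x\|\le R\}.
$$

The function $\|x\|$ is $1$-Lipschitz and linear along geodesic rays from $o$. It satisfies $c\operatorname{dist}(o,x)\le\|x\|\le\operatorname{dist}(o,x)$, and it equals the distance in rank one.

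The volume density on $\mathfrak a^+$ is

$$
D(a)=c\,e^{2\rho(a)}\prod_{\alpha>0}\big(1-e^{-2\alpha(a)}\big)^{m_\alpha}.\tag{4}
$$

Hence $V=e^{2\varrho R+o(R)}$, and a geodesic ball $B(x,r)$ has volume at most $Ce^{Cr}$.

Put $L=-\Delta-\varrho^2$. This operator is nonnegative on $L^2(X)$, and $L1=-\varrho^2$. Multiplication by $D^{1/2}$ maps the $H$-invariant functions in $L^2(X)$ isometrically onto $L^2(\mathfrak a^+)$. Inside the chamber it turns $L$ into

$$
-\Delta_{\mathfrak a}+U,\qquad U=D^{-1/2}\Delta_{\mathfrak a}(D^{1/2})-\varrho^2.\tag{5}
$$

By (4), $U$ decays exponentially with the distance from the walls.

### 2.2 Harmonic Analysis

**Result 4.** *The spherical functions $\varphi_\lambda$, $\lambda\in\mathfrak a^*_{\mathbb C}$, have the following properties.*

*(a) They satisfy $\varphi_\lambda(o)=1$ and $L\varphi_\lambda=\langle\lambda,\lambda\rangle\varphi_\lambda$. In rank one, every radial solution of this equation in a ball about $o$ is a multiple of $\varphi_\lambda$.*

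*(b) With $r=\operatorname{dist}(o,x)$,*
$$|\varphi_\lambda(x)|\le C(1+r)^Ce^{|\operatorname{Im}\lambda|r-\varrho\|x\|}.$$

*(c) If $k$ is an invariant kernel with $k(o,\cdot)$ integrable, its spherical transform $S$ is holomorphic in a tube $|\operatorname{Im}\lambda|<c$. In this tube $K\varphi_\lambda=S(\lambda)\varphi_\lambda$.*

*(d) The Plancherel measure $\mu$ satisfies $\mu(|\lambda|\le s)\le C(1+s)^d$. If $\int|F(|\lambda|)|\,d\mu$ is finite, then $F(\sqrt L)$ has a continuous kernel bounded by this integral.*

By (b) and (4), whenever $|\operatorname{Im}\lambda|\to0$ the functions $\varphi_\lambda$ are uniformly bounded and

$$
\|\varphi_\lambda\|_{L^2(\Omega)}\lesssim1,\qquad \sup_{\|x\|\ge R-o(R)}|\varphi_\lambda(x)|\lesssim V^{-1/2}.\tag{6}
$$

Up to constant factors, which can be absorbed into $\sigma^2$, the heat and Matérn kernels of [2] have spectral densities

$$
S(\lambda)=e^{-t|\lambda|^2},\quad t=\kappa^2/2,
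\qquad\text{and}\qquad
S(\lambda)=\Big(\frac{2\nu}{\kappa^2}+\varrho^2+|\lambda|^2\Big)^{-\nu},\quad \nu>d/2.
$$

We localize kernels by the method of Cheeger, Gromov and Taylor [5]. The next lemma also holds on $\mathbb R^d$.

**Lemma 5.** *Let $F$ be an even function on $\mathbb R$ that is $O((1+|\lambda|)^{-d-1})$. Suppose its Fourier transform $\widehat F$ is integrable and smooth away from zero. If $r=\operatorname{dist}(x,y)>0$, then*

$$
|F(\sqrt L)(x,y)|\le C(1+r^{-1})^{d+1}\sum_{j\le d+1}\int_{r/2}^\infty|\widehat F^{(j)}(s)|\,ds.
$$

*Proof.* Multiply $\widehat F$ by an even smooth cutoff that vanishes for $|s|\le r/2$ and equals one for $|s|\ge3r/4$. Call the product $\widehat F_r$. Since $\cos(s\sqrt L)$ propagates at unit speed, the kernel of $(F-F_r)(\sqrt L)$ vanishes at $(x,y)$. Integration by parts bounds $(1+|\lambda|)^{d+1}|F_r(\lambda)|$ by the stated expression. Now apply Result 4(d). $\square$

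## 3 Gaussian Process Regression on Symmetric Spaces

### 3.1 From Random Inputs to a Continuous Problem

Let $\bar m$ minimize $\int_\Omega(f-g)^2dx+\tau\|g\|_{\mathcal H}^2$. Call $u=(f-\bar m)1_\Omega$ the *residual*. Then $\bar m=Ku/\tau$, and $u$ is the unique solution in $L^2(\Omega)$ of

$$
(1+K/\tau)u=f\quad\text{on }\Omega.\tag{7}
$$

In particular $\|u\|_2\le\|f\|_{L^2(\Omega)}$. On $\mathcal H$ define the norm

$$
\|g\|_*^2=\int_\Omega g^2dx+\tau\|g\|_{\mathcal H}^2.
$$

The following comparison is of a type familiar from kernel ridge regression [4].

**Lemma 6.** *Assume (2), and let $S$ decay faster than every power. The following hold uniformly in $g\in\mathcal H$.*

*(a) $\sup_\Omega|g|\lesssim\|g\|_*$.*

*(b) With probability tending to one, $\int g^2d\nu_n+\tau\|g\|_{\mathcal H}^2\ge\frac12\|g\|_*^2$.*

*(c) For deterministic $h\in L^2(\Omega)$, $\ \big|\int_\Omega hg\,(d\nu_n-dx)\big|\lesssim\sqrt\tau\,\|h\|_2\|g\|_*$.*

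*Consequently, for any deterministic target, which may depend on $R$,*

$$
\sup_\Omega|m-\bar m|\lesssim\|m-\bar m\|_*\lesssim\sqrt\tau\,\|u\|_2,
\qquad \sup_\Omega v\lesssim\tau.\tag{8}
$$

*Proof.* (a) All moments of $S\,d\mu$ are finite, so $\|g\|_{C^j}\le C_j\|g\|_{\mathcal H}$ for every $j$. For $x\in\Omega$ and $r\le1$, the set $\Omega\cap B(x,r)$ contains a ball of radius $cr$, found by moving from $x$ towards $o$. Compare $g$ with its Taylor polynomial at $x$ and use equivalence of norms on polynomials. This gives

$$
|g(x)|\le C_j\big(r^{-d/2}\|g\|_{L^2(\Omega)}+r^j\|g\|_{\mathcal H}\big).
$$

Take $r=\tau^{1/(2j)}$ with $j$ arbitrarily large.

(b) Let $\xi_x$ represent evaluation at $x$ in $(\mathcal H,\|\cdot\|_*)$. By (a), $A=1+\sup_\Omega\|\xi_x\|_*^2\lesssim1$. The operator $T=\int_\Omega\xi_x\otimes\xi_x\,dx$ has norm at most one and trace at most $AV$.

We use the dimension-free Bernstein inequality [10]. It concerns independent centred self-adjoint summands of norm at most $b$, whose total variance has norm at most $w$ and trace at most $wq$. The largest eigenvalue of their sum exceeds $\sqrt{2ws}+bs/3$ with probability at most $qs/(e^s-s-1)$.

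Apply it to $T-\int\xi_x\otimes\xi_x\,d\nu_n$ with $b=w=AV/n$, $q=AV$ and $s=(\log V)^2$. The largest eigenvalue is then below $1/2$ with probability tending to one.

(c) The vector $\int_\Omega h(x)\xi_x\,(d\nu_n-dx)$ has mean squared norm at most $(AV/n)\|h\|_2^2$. Apply Markov's inequality.

Subtracting the normal equations of $m$ and $\bar m$ gives

$$
\int(m-\bar m)g\,d\nu_n+\tau\langle m-\bar m,g\rangle_{\mathcal H}=\int_\Omega ug\,(d\nu_n-dx).
$$

The choice $g=m-\bar m$ proves the first part of (8). The second follows from (a), (b) and the identity

$$
v(x)=\tau\sup_g\frac{g(x)^2}{\int g^2d\nu_n+\tau\|g\|_{\mathcal H}^2}.\qquad\square
$$

**Remark 7.** Under the assumptions of Lemma 6, add independent $\mathcal N(0,\sigma^2)$ noise to the observations, and optionally add a sample of the prior to the target. Given the inputs, $m-f$ changes by a centred Gaussian field of variance at most $v(x)$. With probability tending to one its gradient is polynomially bounded on $\Omega$. A union bound over a net of polynomial size shows that the change is $\lesssim V^{-\beta/2}$ throughout $\Omega$.

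Theorems 10, 12 and 13 therefore hold for noisy data. Theorems 12 and 13 also apply to a model that is correct except for a nonzero constant offset in the mean.

### 3.2 Very Smooth Kernels

The spectral density is nonnegative at real frequencies, but it can equal $-\tau$ at a complex one. The corresponding spherical function is annihilated by $K+\tau$. If the frequency is nearly real, this function decays at infinity, which a Euclidean exponential cannot do.

**Theorem 8.** *Let $k$ be a nonzero continuous stationary kernel on $X$ such that $k(o,\cdot)$ is integrable and $S(\lambda)=O(e^{-a|\lambda|})$ for every $a>0$. Let $0<\beta<1/2$. Then there are a sequence satisfying (2) and continuous targets $f=f_R$ with $\sup|f|\le1$ such that*

$$
|m(o)-f(o)|\gtrsim V^{1/2-\beta}.
$$

*Proof.* Choose a real unit vector $\theta$ for which $F(\zeta)=S(\zeta\theta)$ is not identically zero. We claim that $F$ takes arbitrarily small negative values in every sufficiently thin strip $|\operatorname{Im}\zeta|<\delta$.

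Otherwise, by the open mapping theorem, $F$ omits some interval $[-\tau_0,0]$ there. Then $\operatorname{Re}\sqrt{F/(F+\tau_0)}$ is a positive harmonic function in the strip. By Harnack's inequality it decays at most exponentially on the real axis. This contradicts the assumption on $S$.

Hence there are frequencies $\lambda$ with $\operatorname{Im}\lambda\to0$ and $\tau:=-S(\lambda)\downarrow0$. Put $n=\lceil\tau^{-(1+\beta)/\beta}\rceil$ and choose $R$ so that $V=\tau n/\sigma^2$. Then (2) holds.

Let $Y=\operatorname{Re}\varphi_\lambda$ and $f=-\tau^{-1}K(Y1_{X\setminus\Omega})$. Since $(K+\tau)Y=0$, the solution of (7) is $u=Y1_\Omega$. By (6), $\sup|f|\lesssim V^{\beta-1/2}$ and $\|u\|_2\lesssim1$. By (8), $f(o)-m(o)$ tends to $u(o)=1$ in probability. It remains to divide $f$ by its supremum norm. $\square$

### 3.3 The Heat Kernel

In this subsection and the next, $K=e^{-tL}$. Put

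$$
z=\frac{\log(1/\tau)+i\pi}{t},\qquad \ell=R^{9/10},\qquad \chi(\xi)=\exp\big(-R^{-1/2}(\xi-z)^2\big).
$$

Then $e^{-tz}=-\tau$ and $\chi(z)=1$. Fix $\lambda_*=\sqrt z\,\theta$ with $\theta$ a real unit vector. Since $\operatorname{Re}z$ is of order $R$, we have $|\operatorname{Im}\lambda_*|=O(R^{-1/2})$, so (6) applies. Balls of radius $\ell$ have volume $V^{o(1)}$.

The filter $\chi(L)$ selects frequencies near $\lambda_*$ and acts only over distances of order $\ell$.

**Lemma 9.** *Let $P$ be entire, with $|P(\xi)|\le C(1+|\xi|)^Ce^{t|\operatorname{Re}(\xi-z)|}$ and $C$ independent of $R$. Then the kernel of $(\chi P)(L)$ is bounded by $e^{C\sqrt R}$. The integral of its modulus over distances greater than $\ell$ is negligible.*

*Proof.* Let $\lambda=a+ib\in\mathbb C$ with $|b|\le R^{1/3}$, and put $w=\operatorname{Re}(\lambda^2-z)$. Since $a^2\le|w|+CR$,

$$
\operatorname{Re}\big[(\lambda^2-z)^2\big]=w^2-(2ab-\pi/t)^2\ge\tfrac12w^2-C(1+b^2R).
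$$

Using $t|w|\le w^2/(4\sqrt R)+t^2\sqrt R$, we find that $F(\lambda)=(\chi P)(\lambda^2)$ satisfies

$$
|F(\lambda)|\le C(R+|w|)^C\exp\Big(-\frac{w^2}{4\sqrt R}+C(1+b^2)\sqrt R\Big).
$$

For $b=0$, Result 4(d) gives the first claim.

Shifting the contour to $|b|=R^{1/3}$ gives $|\widehat F^{(j)}(s)|\le\exp(CR^{7/6}-R^{1/3}|s|)$ for $j\le d+1$. By Lemma 5 and exponential volume growth, the integral in question is at most $\exp(CR^{7/6}-cR^{37/30})$. This is negligible. $\square$

**Theorem 10.** *Let $k$ be any heat kernel on $X$, and assume (2).*

*(a) Every bounded target satisfies $\sup_\Omega|m|\lesssim V^{1/2}\sup|f|$.*

*(b) There is one function $f$ on $X$, bounded together with each of its derivatives, such that $|m(o)-f(o)|\approx V^{1/2}$ along a subsequence.*

*Proof.* (a) The normal equation gives $\int m^2d\nu_n+\tau\|m\|_{\mathcal H}^2\le V\sup|f|^2$. Apply Lemma 6(a,b). The same bound holds for $\bar m$.

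(b) Define

$$
u'=\operatorname{Re}\,\chi(L)\big(\varphi_{\lambda_*}1_{\Omega_{R-\ell}}\big),\qquad f_R=(1+K/\tau)u'.
$$

By Lemma 9 and Result 4(c), $u'$ is uniformly negligible outside $\Omega$, and $u'(o)-1$ is negligible.

For fixed $j\ge0$, the function $L^jf_R$ is defined like $u'$, with $\chi$ replaced by

$$
\xi^j\big(1-e^{-t(\xi-z)}\big)\chi(\xi).
$$

This multiplier vanishes at $z$, so it annihilates $\varphi_{\lambda_*}$. By Lemma 9, $L^jf_R$ is negligible on $\Omega_{R-2\ell}$. At all other points, only values of $\varphi_{\lambda_*}$ with $\|x\|\ge R-3\ell$ contribute non-negligibly. Hence (6) gives

$$
\sup_X|L^jf_R|\lesssim V^{-1/2}.
$$

The function $u'1_\Omega$ solves (7) for the target $f_R$ up to a negligible error. It is therefore negligibly far from the true residual in $L^2$. Thus $\bar m(o)$ equals $f_R(o)-u'(o)=-1$, up to negligible errors.

Multiply $f_R$ by $V^{1/2-\varepsilon_R}$, where $\varepsilon_R\to0$ slowly enough that every $\sup|L^jf_R|$ still tends to zero. By elliptic regularity, all $C^j$ norms tend to zero. Choose a subsequence with $R_{i+1}\ge2R_i$ whose $i$-th function has $C^i$ norm at most $2^{-i}$.

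Let $f=\sum_i\pm f_{R_i}$. Choose the signs successively, so that at radius $R_i$ the $i$-th term and the sum of the earlier terms contribute to $\bar m(o)$ with the same sign. The later terms are negligible on $\Omega_{R_i}$. Hence $|\bar m(o)|\gtrsim V^{1/2}$. By (8), $|m(o)-\bar m(o)|\lesssim\sqrt{\tau V}$, which is smaller by a power of $V$. $\square$

### 3.4 The Constant Function

The targets above were built to resonate. We now show that the boundary alone excites the resonance when $f\equiv1$.

The key step is a positivity argument. It is modelled on the classical identity $p(z)\int\frac{p\,d\omega}{\xi-z}=\int\frac{p^2\,d\omega}{\xi-z}$ for an orthogonal polynomial $p$ of a measure $\omega$ [15].

**Lemma 11.** *Let $f\equiv1$ and $\tau\approx V^{-\beta}$ with $\beta>0$.*

*(a) In any rank, $\|u\|_2\lesssim\sqrt{\tau V}$. Moreover, there is $g\in\mathcal H$ such that $1-g$ is uniformly negligible on $\Omega$ and $\|\bar m-g\|_*\lesssim\sqrt{\tau V}$.*

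*(b) In rank one, $\|u\|_{L^2(B(o,\ell))}\gtrsim\sqrt{\tau V}$.*

*Proof.* (a) Take $g=e^{t\Delta}1_{\Omega_{R+\ell}}$. The kernel of $e^{t\Delta}$ has mass one and, by Lemma 5, Gaussian tails. So $1-g$ is negligible on $\Omega$. Also $\|g\|_{\mathcal H}^2\le\operatorname{vol}\Omega_{R+\ell}\lesssim V$.

The objective defining $\bar m$ therefore has value $\lesssim\tau V$ at $g$. This value equals $\|u\|_2^2+\tau\|\bar m\|_{\mathcal H}^2+\|\bar m-g\|_*^2$, which proves (a).

(b) Put $M^2=\int u\,dx$. By (7) and $0\le K\le1$,

$$
M^2=\langle u,(1+K/\tau)u\rangle\ge\|u\|_2^2,\qquad M^2\ge\frac{\tau V}{1+\tau}.\tag{9}
$$

*Step 1: an eigenfunction inside the ball.* Define

$$
W(\xi)=\frac{1+e^{-t\xi}/\tau}{\xi-z}=\int_0^te^{-s(\xi-z)}ds,\qquad
u_0=\frac{\tau}{\tau+e^{t\varrho^2}},\qquad Z=z+\varrho^2.
$$

The operator $W(L)$ is a combination of heat operators. It acts on bounded functions with polynomially bounded norm. Since $L1=-\varrho^2$,

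$$
\psi:=W(L)(u-u_0)=W(L)u+1/Z.
$$

Both $u$ and $\psi$ are polynomially bounded on $X$. By (7), inside $\Omega$ we have

$$
(L-z)\psi=(1+K/\tau)u-1=0.
$$

The residual is radial by uniqueness, and so is $\psi$. Result 4(a) gives $\psi=\psi(o)\varphi_{\lambda_*}$ in $\Omega$.

*Step 2: its amplitude is large.* Let $\omega$ be the spectral measure of $u$ for $L$, weighted by $1+e^{-t\xi}/\tau$. It is a positive measure of mass $M^2$ on $[0,\infty)$, and

$$
\int u\psi\,dx=\int\Big(\frac1{\xi-z}+\frac1Z\Big)d\omega(\xi)
=\frac1Z\int\frac{\xi+\varrho^2}{\xi+\varrho^2-Z}\,d\omega(\xi).
$$

Let $\vartheta=\arg Z$, which is positive and of order $1/R$. The last integrand has argument in $(0,\pi-\vartheta)$ and modulus at least $\varrho^2/(\varrho^2+|Z|)$. Its projection on the bisector of this sector is at least $\sin(\vartheta/2)$ times its modulus. Since $|Z|=O(R)$,

$$
\Big|\int u\psi\,dx\Big|\ge cM^2R^{-3}.
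$$

On the other hand, Step 1, (6) and (9) give $|\int u\psi\,dx|\lesssim M|\psi(o)|$. Therefore

$$
|\psi(o)|\gtrsim M\gtrsim\sqrt{\tau V}.
$$

*Step 3: the amplitude is determined near the centre.* We have $\chi(L)\varphi_{\lambda_*}=\varphi_{\lambda_*}$, and $\psi-\psi(o)\varphi_{\lambda_*}$ vanishes in $\Omega$. By Lemma 9, $\psi(o)$ differs negligibly from

$$
\chi(L)\psi(o)=(\chi W)(L)(u-u_0)(o).
$$

Lemma 9 with $P=W$ now gives $\|u-u_0\|_{L^2(B(o,\ell))}\gtrsim\sqrt{\tau V}$. The constant $u_0$ contributes $\lesssim\tau$ to this norm, which proves (b). $\square$

**Theorem 12.** *Let $X$ have rank one, let $k$ be any heat kernel, and let $f\equiv1$. Under (2),*

$$
\sup_{B(o,R)}|m-1|\;\approx\;\sup_{B(o,R^{9/10})}|m-1|\;\approx\;V^{(1-\beta)/2}.
$$

*At the same time,*

$$
\sup_{B(o,R)}\sqrt v\lesssim V^{-\beta/2},\qquad \frac1V\int_{B(o,R)}(m-1)^2dx\lesssim V^{-\beta}.
$$

*Proof.* Lemmas 6(a) and 11(a) give $\sup_\Omega|\bar m-1|\lesssim\sqrt{\tau V}$. Lemma 11(b) gives the reverse bound on $B(o,\ell)$, whose volume is $V^{o(1)}$. By (8), passing from $\bar m$ to $m$ costs $\lesssim\tau\sqrt V$, which is smaller by a power of $V$. The last two claims follow from (8) and Lemma 11(a). $\square$

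Thus, for every $\beta>0$, the posterior misses the truth by at least $V^{1/2-o(1)}$ of its own standard deviations at some point near the centre. The mean squared error gives no warning of this.

In higher rank, an invariant eigenfunction of $L$ need not be spherical, so Step 1 fails. We replace it by a beam that runs through the Weyl chamber in the direction of $\rho$.

**Theorem 13.** *Let $X$ have any rank, let $k$ be any heat kernel, and let $f\equiv1$. For every $\varepsilon\in(0,1)$ there is $\beta_0>0$ such that, under (2) with $\beta<\beta_0$,*

$$
\sup_{\Omega_{\varepsilon R}}|m-1|\ge V^{1/2-\varepsilon}
$$

*with probability tending to one.*

*Proof.* By Theorem 12 we may assume that the rank is at least two. Below, the constants $c$ in exponents may depend on $\varepsilon$, but not on $\beta$.

Use orthogonal coordinates $a=(s,y)$ on $\mathfrak a$, where $s=\rho(a)/\varrho$. Put $s_0=\varepsilon R/2$ and $I=(s_0,R)$.

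*Step 1: the profile along the beam.* Let $K_I$ be the Dirichlet heat operator $e^{t\partial_s^2}$ of $(s_0,\infty)$, compressed to $L^2(I)$. On three-dimensional hyperbolic space of curvature $-\varrho^2$, multiplication by $\sinh(\varrho r)$ turns the radial part of $L$ into the Dirichlet operator $-\partial_r^2$. Apply Lemma 11(b) there, with radius $R-s_0$. It shows that

$$
w=(1+K_I/\tau)^{-1}\sinh\varrho(s-s_0)
$$

has $L^2$ norm $\gtrsim\sqrt\tau\,e^{\varrho(R-s_0)}$ on $(s_0,s_0+\ell)$. Let $h$ be the restriction of $w$ to this interval, normalized in $L^2$. Put

$$
\Phi(\omega)=(1+e^{-t\omega}K_I/\tau)^{-1}h.
$$

This function is holomorphic with norm at most one for $|\operatorname{Im}\omega|<\pi/(2t)$. Its Taylor coefficients at zero therefore satisfy, for $J\ge1$,

$$
\|\Phi_j\|_2\le C^j,\qquad \Big\|\Phi(\omega)-\sum_{j<J}\Phi_j\omega^j\Big\|_2\le(C\omega)^J\quad(\omega\ge0).\tag{10}
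$$

Self-adjointness gives $\int_I\Phi_0\sinh\varrho(s-s_0)\,ds=\int_Ihw\,ds$. The decaying exponential in $\sinh$ contributes $O(1)$. Hence, for $\beta<1/2$,

$$
\int_I\Phi_0(s)e^{\varrho s}ds\gtrsim\sqrt{\tau V}.\tag{11}
$$

*Step 2: localization across the beam.* Let $\gamma(y)=e^{-|y|^2/R}$. Cauchy's estimate on polydiscs of radius $\sqrt{jR}$ gives

$$
|\Delta_y^j\gamma(y)|\le(Cj/R)^je^{-|y|^2/(2R)}.
$$

Take $J=\lfloor\delta R\rfloor$ with a small constant $\delta>0$, and define

$$
\Psi(s,y)=1_I(s)\sum_{j<J}\Phi_j(s)(-\Delta_y)^j\gamma(y).
$$

Then $\|\Psi(\cdot,y)\|_2\le Ce^{-|y|^2/(2R)}$.

Take the Fourier transform in $y$ and apply (10), with $\omega$ the squared frequency. On the slab $2s_0\le s\le R$ the function $h$ vanishes, and the reflected term of the Dirichlet heat kernel is negligible. The Taylor remainder contributes at most $(1+\tau^{-1})C^J\|\Delta_y^J\gamma\|_2$. Consequently

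$$
\big\|(1+e^{t\Delta_{\mathfrak a}}/\tau)\Psi\big\|_{L^2(2s_0\le s\le R)}\le e^{-cR}/\tau.\tag{12}
$$

*Step 3: transfer to $X$.* The direction of $\rho$ is interior to the chamber. For small $c_0$, the tube

$$
\mathcal T=\{s_0/2\le s\le2R,\ |y|\le c_0R\}
$$

is therefore at distance at least $cR$ from the walls. Let $\eta$ be a smooth cutoff with bounded derivatives, equal to one on $\mathcal T$ and supported within distance one of it. Regard $\Gamma=D^{-1/2}\eta\Psi$ as an $H$-invariant function on $X$. It is supported in $\Omega$, and $\|\Gamma\|_2\lesssim1$.

By (5), for $0<t'\le t$,

$$
(\partial_{t'}+L)\big(D^{-1/2}\eta\,e^{t'\Delta_{\mathfrak a}}\Psi\big)
=D^{-1/2}\big(U\eta-[\Delta_{\mathfrak a},\eta]\big)e^{t'\Delta_{\mathfrak a}}\Psi.
$$

Here $U\eta=O(e^{-cR})$. Up to an $L^2$ error $e^{-cR}$, the function $\Psi$ is supported at distance $cR$ from the complement of $\mathcal T$. So the right side has $L^2(X)$ norm at most $e^{-cR}/\sqrt{t'}$. Duhamel's formula gives

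$$
\big\|K\Gamma-D^{-1/2}\eta\,e^{t\Delta_{\mathfrak a}}\Psi\big\|_2\le e^{-cR}.
$$

Together with (12), this shows that $q=(1+K/\tau)\Gamma$ satisfies

$$
\|q\|_2\lesssim1/\tau,\qquad \|q\|_{L^2(\Omega\setminus\Omega_{\varepsilon R})}\le e^{-cR}/\tau.\tag{13}
$$

On the support of $\eta$, (4) gives $D^{1/2}=c'e^{\varrho s}(1+O(e^{-cR}))$. Also $\int\Delta_y^j\gamma\,dy=0$ for $j\ge1$. By (11), for small $\beta$,

$$
\int\Gamma\,dx=c'\int\gamma\,dy\int_I\Phi_0e^{\varrho s}ds+O(e^{(\varrho-c)R})\gtrsim\sqrt{\tau V}.\tag{14}
$$

*Step 4: testing the posterior mean.* Integrating (3) against $\Gamma$ gives $\int\Gamma m\,dx=\int(q-\Gamma)(1-m)\,d\nu_n$. Equivalently,

$$
\int\Gamma\,dx=\int\Gamma(1-m)\,(dx-d\nu_n)+\int q(1-m)\,d\nu_n.\tag{15}
$$

With $g$ from Lemma 11(a), $1-m$ differs negligibly from $g-m$ on $\Omega$, and $\|g-m\|_*\lesssim\sqrt{\tau V}$. By Lemma 6(c), the first term on the right of (15) is $\lesssim\tau\sqrt V$.

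The minimizing property of $m$ gives $\int(1-m)^2d\nu_n\le V$. By (13) and Markov's inequality, the part of the second term outside $\Omega_{\varepsilon R}$ is $\lesssim e^{-cR}\sqrt V/\tau$.

For small $\beta$, both bounds are smaller than (14) by a power of $V$. The remaining part of (15) is

$$
\lesssim\tau^{-1}\operatorname{vol}(\Omega_{\varepsilon R})^{1/2}\sup_{\Omega_{\varepsilon R}}|1-m|.
$$

The supremum is therefore $\gtrsim\tau^{3/2}V^{(1-\varepsilon)/2}$. It suffices to require also $\beta_0\le\varepsilon/4$. $\square$

### 3.5 Matérn Kernels and the Euclidean Case

The divergence disappears if we either lower the smoothness or remove the curvature.

**Theorem 14.** *Let $k$ be either a Matérn kernel on $X$ with integer $\nu>d/2$, or a heat kernel on $\mathbb R^d$ with $\Omega_R$ the Euclidean ball. The length scale is arbitrary. Assume (2).*

*(a) Every bounded target satisfies $\sup_{\Omega_{R/2}}|m|\lesssim\sup|f|$.*

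*(b) For $f\equiv1$, $\ \sup_{\Omega_{R/2}}|m-1|\lesssim V^{-\beta}$.*

*(c) In the Matérn case, every bounded Lipschitz target satisfies $\sup_{\Omega_{R/2}}|m-f|\lesssim V^{-\beta/(2\nu)}$.*

*Proof.* Let $Q=K(K+\tau)^{-1}=F(\sqrt L)$, with kernel $r(x,y)$. Fix a small $\varepsilon>0$. We first choose a height $A$ and a range $\delta$ for this kernel.

In the Matérn case $F$ is rational. Its poles are simple, lie at distance at least $c\tau^{-1/(2\nu)}$ from the real axis, and have polynomially bounded residues. Take $A=C\tau^{-d/(2\nu)}$ and $\delta=\tau^{1/(2\nu)}V^\varepsilon$.

In the Euclidean case $F(\lambda)=(1+\tau e^{t\lambda^2})^{-1}$. It is bounded and holomorphic for $|\operatorname{Im}\lambda|\le c(\log V)^{-1/2}$, with Gaussian decay beyond $C\sqrt{\log V}$. Take $A=C(\log V)^{d/2}$ and $\delta=(\log V)^2$.

In both cases $\delta=o(R)$, and

$$
|r|\le A,\qquad \|r(x,\cdot)\|_2^2\le A,\qquad A\operatorname{vol}B(x,2\delta)\le CV^{d\varepsilon},\qquad A\tau\le V^{-3c_1},
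$$

with $c_1>0$ independent of $\varepsilon$. By Lemma 5, the supremum and the integral of $|r(x,\cdot)|$ outside $B(x,\delta)$ are negligible.

Put $h=f-m$ and $b=f-Qf$. Define the operator $Eg=Q\big(g\,(\nu_n-dx)\big)$. Equation (3) gives $m-Qm=Q(h\nu_n)$, that is, $h=b-Eh$. We iterate once, as in the analysis of the Nyström method [1]:

$$
h=b-Eb+E^2h.\tag{16}
$$

Here

$$
E^2g(x)=\int N(x,y)g(y)\,(\nu_n(dy)-dy),\qquad
N(x,y)=\int r(x,w)r(w,y)\,(\nu_n(dw)-dw).
$$

For $x\in\Omega_{R-\delta}$, the mean of $N(x,y)$ is negligible. Its variance is at most $CA^3\tau$, and its summands are bounded by $CA^2\tau$. The kernel $r$ is Hölder continuous with a polynomially bounded constant. Bernstein's inequality on a net of polynomial size therefore shows that, with probability tending to one,

$$
|N(x,y)|\le AV^{-c_1},\qquad \nu_n(B(x,2\delta))\le C\operatorname{vol}B(x,2\delta)
$$

for all such $x$ and all $y\in B(x,2\delta)$.

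We also have $\sup_X|h|\le C\sqrt{V/\tau}\,\sup|f|$, so points $y$ outside $B(x,2\delta)$ contribute negligibly to $E^2h(x)$. For small $\varepsilon$, every $p$ and all $R'\le R-\delta$, equation (16) gives

$$
\sup_{\Omega_{R'}}|h|\le CV^{d\varepsilon}\sup|b|+V^{-c_1/2}\sup_{\Omega_{R'+2\delta}}|h|+O(V^{-p})\sup|f|.
$$

Starting from $R'=R/2$, iterate this a sufficiently large fixed number of times. The result is

$$
\sup_{\Omega_{R/2}}|h|\le CV^{d\varepsilon}\sup|b|+O(V^{-p})\sup|f|.
$$

It remains to bound $b$. In general $\sup|b|\le CV^{d\varepsilon}\sup|f|$. For $f\equiv1$ we have $b=1-F(i\varrho)=O(\tau)$, with $\varrho=0$ in the Euclidean case. For bounded Lipschitz $f$ we have $\sup|b|\le C(\tau+\delta V^{d\varepsilon})$. Since $\varepsilon$ is arbitrary, all three claims follow. $\square$

## 4 Application to the Space of Symmetric Positive Definite Matrices

Let $\mathcal{SP}_p=\mathrm{SL}_p(\mathbb R)/\mathrm{SO}_p(\mathbb R)$, $p\ge2$, be the space of positive definite $p\times p$ matrices of determinant one. Give it the metric $\operatorname{tr}(\mathbf Y^{-1}d\mathbf Y)^2$. Its dimension is $d=p(p+1)/2-1$ and its rank is $p-1$.

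If $\mathbf Y$ has eigenvalues $y_1\ge\dots\ge y_p$, then

$$
\rho(\mathbf Y^+)=\frac14\sum_{i<j}\log\frac{y_i}{y_j}.
$$

The domains of Section 2.1 are therefore

$$
\mathcal D_T=\Big\{\mathbf Y:\prod_{i<j}\frac{y_i}{y_j}\le T\Big\},\qquad \operatorname{vol}\mathcal D_T=T^{1/2+o(1)}.
$$

For $p=2$ this is the set of matrices with condition number at most $T$.

**Corollary 15.** *Draw $n=T^{b+o(1)}$ independent uniform inputs from $\mathcal D_T$, where $b>1/2$ and $T\to\infty$. Use zero prior mean, fixed kernel parameters and a fixed positive noise variance. The following hold in probability.*

*(a) For $p=2$, the heat kernel and the target $1$, the largest error in $\mathcal D_T$ is $(T/n)^{1/2}\,T^{o(1)}$.*

*(b) For any $p$ and $\varepsilon>0$, this error is at least $T^{1/4-\varepsilon}$, provided $b$ is sufficiently close to $1/2$.*

*(c) For any $p$ and $b$, the heat kernel has a fixed target, bounded together with each of its derivatives, whose error at the identity matrix is $T^{1/4+o(1)}$ along a subsequence.*

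*(d) For a Matérn kernel with integer $\nu>d/2$, every bounded Lipschitz target has error at most $T^{-(2b-1)/(4\nu)+o(1)}$ throughout $\mathcal D_{\sqrt T}$.*

*Proof.* Apply Theorems 12, 13, 10 and 14, in this order, with $V=T^{1/2+o(1)}$ and $\beta=2b-1$. $\square$
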